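# Non-linear Gates Meet Long Prefixes: Minimax Rates for Prompt Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Non-linear Residual Gates (NoRGa) were proposed by Le et al. to make prefix tuning more sample efficient. We determine how much they can gain. We work in a regression model for one frozen attention head, with bounded, non-degenerate inputs and $L$ bounded prompts whose weights sum to at most one. With $n\ge (eL)^{4L-2}$ samples, the minimax bounded-Lipschitz error of prompt estimation under linear gating has order $n^{-1/(4L-2)}$. For almost every value of the gate's two scalars, GELU multiplies this rate by $\sqrt{\log(eL)}/L$, while tanh and sigmoid multiply it by $1/L$. When $L\ge\log n$, the three rates become
$$\frac{\log\log n}{\log n},\qquad \frac{\log\log\log n}{\log n},\qquad \frac1{\log n}.$$
The constants depend on neither $n$ nor $L$, and least squares attains every rate. No real analytic activation improves on the tanh rates. Thus, uniformly over prefix lengths, NoRGa saves a superpolynomial factor in sample size, yet still needs exponentially many samples in the inverse accuracy.

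## 1 Introduction

Prefix tuning [12] adapts a frozen Transformer by adding learned keys and values to its attention heads. Le et al. [9] interpret these prompts as new experts in a mixture of experts. They replace each prompt score $s$ by $s+\alpha\sigma(\tau s)$, where $\sigma$ is tanh, sigmoid or GELU, and report better continual learning accuracy. Their explanation is statistical: this gate should reduce the sample complexity of prompt estimation from exponential to polynomial.

Their analysis leaves the size of the gain open. It fixes both the true prompts and their number, and it treats all three activations alike. It also requires an algebraic independence condition that excludes the constant experts of an actual prefix. We therefore ask for the best error achievable uniformly over prefixes of length $L$, with the dependence on $L$ made explicit.

The answer is governed by the Taylor coefficients of $\exp(s+\alpha\sigma(\tau s))$. The $m$-th coefficient measures how visible the $m$-th moments of the keys are in the output of the head. The poles of tanh and sigmoid keep these coefficients large. GELU has no poles, but its rapid growth in the complex plane has almost the same effect. Table 1 gives the resulting rates.

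**Table 1.** Orders of the minimax error in the model of Section 3.1, under (A1)–(A3). The lower bounds hold for all $(\alpha,\tau)$. The NoRGa upper bounds hold for almost every $(\alpha,\tau)$. The last two entries of the bottom row hold whenever $\alpha\tau\ne0$.

| Gate | $n\ge(eL)^{4L-2}$ | $L\ge\log n$, $n$ large | Samples for error $\epsilon$, uniformly in $L$ |
|---|---|---|---|
| Linear | $n^{-1/(4L-2)}$ | $\frac{\log\log n}{\log n}$ | $\exp\Theta(\frac1\epsilon\log\frac1\epsilon)$ |
| NoRGa, GELU | $\frac{\sqrt{\log(eL)}}{L}\,n^{-1/(4L-2)}$ | $\frac{\log\log\log n}{\log n}$ | $\exp\Theta(\frac1\epsilon\log\log\frac1\epsilon)$ |
| NoRGa, tanh or sigmoid | $\frac1L\,n^{-1/(4L-2)}$ | $\frac1{\log n}$ | $\exp\Theta(\frac1\epsilon)$ |

**Contributions.** Within this model: (1) we prove a lower bound showing that no real analytic activation beats the bottom row of Table 1; (2) we find the minimax rate, up to constants independent of $n$ and $L$, for every analytic gate whose Taylor coefficients decay regularly; (3) we prove this regularity for the three NoRGa activations at almost every $(\alpha,\tau)$. For tanh and sigmoid with long prefixes, we remove the exceptional set, apart from $\alpha\tau=0$.

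**Notation.** We write $[n]=\{1,\dots,n\}$ and use standard multi-index notation. The closed ball of radius $R$ in $\mathbb R^d$ is $\mathbb B_R$. For a function of the input, $\|\cdot\|$ is the $L^2(\mu)$ norm, where $\mu$ is the input law. For a signed measure $\nu$,
$$\|\nu\|_{\rm BL}=\sup\Big\{\int\phi\,d\nu:\ |\phi|\le1,\ \mathrm{Lip}(\phi)\le1\Big\}.$$
Positive constants $c,C$, including those in $\asymp$, may change between lines. They may depend on $d$, $R$, $\mu$, the frozen head and the gate. They never depend on $n$, $L$, the prompts or a polynomial degree.

## 2 Background and Related Works

**Prefix tuning and NoRGa.** Consider one output coordinate of one attention head at the first token of $X=(x_1,\dots,x_N)$. Let $q\in\mathbb R^d$ be the scaled query of this token. Let $s_i(X)$ and $f_i(X)$ be the frozen scores and values, and put
$$A=\sum_{i=1}^Ne^{s_i}f_i,\qquad B=\sum_{i=1}^Ne^{s_i}.$$
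Without a prefix, the output is $A/B$. A prompt with key $k$, value $v$ and bias $\log w$ adds $wv\,\psi(k^\top q)$ to the numerator and $w\,\psi(k^\top q)$ to the denominator, where
$$\psi(s)=\exp\big(s+\alpha\sigma(\tau s)\big).$$
Linear gating is the case $\alpha=0$. As in the theory of [9], the biases are unknown and $\alpha,\tau$ are fixed and known.

**Prompt estimation.** Under algebraic independence, [9] obtains the rates $(\log n/n)^{1/2}$ and $(\log n/n)^{1/4}$ at a fixed true prefix. Such pointwise rates are compatible with slower uniform ones. The lower bound for linear gating in [9] splits one linear expert into two with the same key. This split is invisible under every gate, so it does not separate gates. Later work analyzes tied keys and values [10] and gated attention [14] with a fixed number of experts.

**Finite mixtures and moments.** The exponent $1/(4L-2)$ is due to Heinrich and Kahn [5]. For Gaussian mixtures, Wu and Yang [15] obtain it by comparing moments, with constants polynomial in $L$. They also obtain the rate $\log\log n/\log n$ for unboundedly many components. Doss et al. [3] use moments to get density rates without a logarithmic factor, and Hundrieser et al. [6] treat equal weights. Kong and Valiant [8] relate moment errors to Wasserstein errors for general distributions. Davidson and Dym [1] use matched moments to limit how well smooth activations separate multisets.

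We follow this moment method. The exponent, the use of Chebyshev nodes in lower bounds and the polynomial approximation of test functions all come from that literature. What we add is the exact order in $L$ and its dependence on the gate. A loss polynomial in $L$ would hide the entire effect in the second column of Table 1.

## 3 Prefix Tuning as a Moment Problem

### 3.1 The Regression Model

Fix $R\ge1$. Let $\mathcal G_L$ be the set of mixing measures
$$G=\sum_{j=1}^Lw_j\delta_{(k_j,v_j)},\qquad w_j\ge0,\quad\sum_jw_j\le1,\quad k_j\in\mathbb B_R,\quad|v_j|\le R.$$
The bound on the total weight keeps a long prefix from overwhelming the frozen head. Define
$$\kappa_G=\sum_jw_j\delta_{k_j},\qquad\omega_G=\sum_jw_jv_j\delta_{k_j},\qquad F_\nu(q)=\int\psi(k^\top q)\,d\nu(k).$$
With $P_G=F_{\omega_G}$ and $Q_G=F_{\kappa_G}$, the output of the head is
$$g_G(X)=\frac{A(X)+P_G(q)}{B(X)+Q_G(q)}.$$
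We observe $n\ge8$ independent pairs $(X_i,Y_i)$, where $X_i\sim\mu$ and $Y_i=g_{G_*}(X_i)+\varepsilon_i$ for some $G_*\in\mathcal G_L$. The noise is standard Gaussian and independent of the inputs. We use three assumptions.

- **(A1)** Almost surely, $q\in\mathbb B_R$, $R^{-1}\le B\le R$ and $|A|\le RB$.
- **(A2)** Near the origin, the law of $q$ dominates a positive multiple of Lebesgue measure.
- **(A3)** For some $c>0$, almost surely $\inf_{|t|\le R}\mathrm{Var}(A-tB\mid q)\ge c$.

Assumption (A3) says that the context still affects the head when the query is held fixed.

**Example.** Take $N\ge2$ independent tokens, uniform on a centered ball. Let the query map be linear and onto, and let the linear value map $f$ be nonzero. Then (A1) and (A2) hold for large $R$. Given $x_1$, the summands of $A-tB$ are independent. The second is $e^{s_2}(f(x_2)-t)$, which is non-constant in $x_2$. Its variance is positive and continuous in $(q,t)$, so (A3) follows by compactness.

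**Least squares estimation.** Let $\widehat G_n$ minimize $\sum_i(Y_i-g_G(X_i))^2$ over $\mathcal G_L$. The function $g_G$ depends only on $(\kappa_G,\omega_G)$, because prompts with equal keys can be merged. We therefore use the loss
$$\mathcal L(G,G')=\|\kappa_G-\kappa_{G'}\|_{\rm BL}+\|\omega_G-\omega_{G'}\|_{\rm BL}.$$
When both total weights equal one, the first term is comparable to the Wasserstein distance between the key distributions.

Under (A1) we have $|g_G|\le R$, and the denominators are bounded above and below. Direct subtraction gives
$$g_G-g_{G'}=\frac{(P_G-P_{G'})-g_{G'}(Q_G-Q_{G'})}{B+Q_G}.\tag{1}$$

### 3.2 The Profile of a Gate

From now on, $\sigma$ is real analytic on $\mathbb R$. Write $\psi(s)=\sum_mc_ms^m$ near zero. For small $q$,
$$F_\nu(q)=\sum_\gamma c_{|\gamma|}\frac{|\gamma|!}{\gamma!}\,m_\gamma(\nu)\,q^\gamma,\qquad m_\gamma(\nu)=\int k^\gamma\,d\nu(k).\tag{2}$$
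The moments of order $m$ thus reach the output multiplied by $c_m$.

**Definition 3.1 (Gate profile).** Let $\rho:\{1,2,\dots\}\to[1,\infty)$ be nondecreasing, with $\rho(m)\le m$ and $\rho(2m)\le2\rho(m)$. A gate has *profile* $\rho$ if, for some $C$ and all $m\ge1$,
$$|c_m|\le(C/\rho(m))^m,\tag{3}$$
$$|c_m|\ge(C\rho(m))^{-m}.\tag{4}$$

Every analytic gate satisfies (3) with $\rho\equiv1$. Linear gating has $c_m=1/m!$, so its profile is $\rho(m)=m$. For NoRGa, each $c_m$ is a sum of terms that may cancel, and the difficulty is to prove (4).

**Theorem 3.2 (Profiles of NoRGa).** *Let $\rho\equiv1$ for tanh and sigmoid, and let $\rho(m)=\sqrt{\log(em)}$ for GELU. Then (3) holds for every $(\alpha,\tau)\in\mathbb R^2$, and (4) holds for Lebesgue-almost every $(\alpha,\tau)$.*

The proof is in Appendix B.1. Some pairs must be excluded even when $\alpha\tau\ne0$. For tanh with $\alpha\tau=-1$, we have $c_1=0$. For GELU with $\alpha\tau=-2$, the function $\psi$ is even, so the keys $k$ and $-k$ cannot be distinguished.

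## 4 Minimax Rates at Every Prefix Length

### 4.1 Matching Bounds

Given $\rho$ as in Definition 3.1, let $L_n$ be the largest integer $J\ge1$ with $(e\rho(J))^{4J-2}\le n$. Put
$$\ell=\min\{L,L_n\},\qquad r_\rho(n,L)=\frac{\rho(\ell)}{\ell}\,n^{-1/(4\ell-2)}.$$

**Theorem 4.1 (Lower bound).** *Assume (A1) and (3). For all $n\ge8$, all $L\ge1$ and every estimator $\overline G_n$,*
$$\sup_{G_*\in\mathcal G_L}\mathbb P_{G_*}\big(\mathcal L(\overline G_n,G_*)\ge c\,r_\rho(n,L)\big)\ge\tfrac13.$$
*In particular, this holds with $\rho\equiv1$ for every real analytic activation and every $(\alpha,\tau)$.*

**Theorem 4.2 (Upper bound).** *Assume (A1)–(A3), and suppose that the gate has profile $\rho$. For all $n\ge8$, $L\ge1$ and $t\ge1$,*
$$\sup_{G_*\in\mathcal G_L}\mathbb P_{G_*}\big(\mathcal L(\widehat G_n,G_*)>t\,r_\rho(n,L)\big)\le Ct^{-1/2}.$$

The proofs are in Appendices A and B.2.

### 4.2 Comparison of the Gates

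If $n\ge(eL)^{4L-2}$, then $\ell=L$ for every profile. This gives the second column of Table 1.

If $L\ge L_n$, then $\ell=L_n$, and maximality gives
$$(e\rho(\ell))^{4\ell-2}\le n<(2e\rho(\ell))^{4\ell+2}.$$
Since $\rho(\ell)\le\ell$, it follows that
$$\rho(\ell)\,n^{-1/(4\ell-2)}\asymp1,\qquad\log n\le C\ell^2,\qquad r_\rho(n,L)\asymp1/L_n.\tag{5}$$
We always have $L_n\le\log n$. For the three profiles, $L_n$ has order $\log n/\log\log n$, $\log n/\log\log\log n$ and $\log n$, respectively. This gives the remaining columns.

Three consequences stand out.

(i) At almost every $(\alpha,\tau)$, tanh and sigmoid are rate-optimal among real analytic activations, simultaneously for all $n$ and $L$.

(ii) Uniformly over prefix lengths, linear gating needs $n^{\Theta(\log\log n)}$ samples to match the accuracy that tanh reaches with $n$. At almost every $(\alpha,\tau)$, GELU needs $n^{\Theta(\log\log\log n)}$.

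(iii) No real analytic activation gives polynomial sample complexity uniformly in $L$. For small $\epsilon$ and $L\ge1/\epsilon$, reaching error $\epsilon$ with probability above $2/3$ requires $n\ge e^{c/\epsilon}$.

Theorem 3.2 does not decide a specified pair such as $\alpha=\tau=1$, which is used in an ablation in [9]. For long prefixes, the next result covers that pair.

**Theorem 4.3 (All nonzero scalars).** *Assume (A1)–(A3). Let $\sigma$ be tanh or sigmoid, and let $\alpha\tau\ne0$. For all $n\ge8$, $L\ge1$ and $t\ge1$,*
$$\sup_{G_*\in\mathcal G_L}\mathbb P_{G_*}\big(\mathcal L(\widehat G_n,G_*)>t/\log n\big)\le C/t.$$

The proof is in Appendix B.3. By Theorem 4.1, this rate is optimal when $L\ge\log n$.

## 5 Conclusion

In the one-head model, a generic non-linear residual gate has a definite statistical benefit, whose size depends on the activation. The benefit in error is at most of order $L$ for short prefixes and $\log\log n$ for long ones. Tanh and sigmoid reach both limits.

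We do not track the dependence of the constants on the dimension or on $(\alpha,\tau)$, so the results do not predict accuracy at a particular benchmark size. They also concern a global least squares minimizer, and say nothing about finding it. Whether (4) holds at $\alpha=\tau=1$ remains open.

---

# Supplement to "Non-linear Gates Meet Long Prefixes"

Appendix A proves the lower bound. Appendix B proves Theorems 3.2, 4.2 and 4.3.

## A Statistical Limits of Analytic Gates

*Proof of Theorem 4.1.* Put $p=2\ell-1$ and $h=\eta\rho(\ell)n^{-1/(2p)}$, where $\eta\in(0,1)$ is a small constant. Then $h\le1$.

**Step 1 - Two prefixes with equal moments.** Place the points $h\cos(i\pi/p)$, $0\le i\le p$, on the first coordinate axis. Give the endpoints weight $1/p$ and the other points weight $2/p$. Let $G$ use the even indices as keys and $G'$ the odd ones, with all values zero. Each has $\ell$ atoms and total weight one.

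The Chebyshev polynomials $T_j$ satisfy the discrete orthogonality relation
$${\sum_{i=0}^p}{}''\,(-1)^iT_j(\cos(i\pi/p))=0\qquad(0\le j<p),$$
where the double prime halves the first and last terms. Hence $\kappa_G$ and $\kappa_{G'}$ have the same moments of every order below $p$.

Their distribution functions differ by $\pm1/p$ on each gap between consecutive points. Take a test function with slopes $\pm1$ on these gaps, vanishing at zero and constant outside $[-h,h]$. Choosing the signs appropriately and integrating by parts gives $\mathcal L(G,G')\ge2h/p$.

**Step 2 - Testing.** By (1), (3) and $p\ge\ell$, for small $\eta$,
$$|g_G-g_{G'}|\le C\sum_{m\ge p}|c_m|(hR)^m\le C\sum_{m\ge p}\big(C\eta n^{-1/(2p)}\big)^m\le C\eta n^{-1/2}.$$
The Kullback–Leibler divergence between the two sample laws is $n\|g_G-g_{G'}\|^2/2$. It is at most $1/8$ for small $\eta$, so the total variation distance is at most $1/4$ by Pinsker's inequality.

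No estimate is at distance less than $h/p$ from both $G$ and $G'$. Under one of the two laws, the error is therefore at least $h/p$ with probability at least $3/8$. Finally, $h/p\ge\eta\,r_\rho(n,L)/2$. ∎

The proof uses only the key term of the loss. It remains valid when all the prompts share any one bounded expert function, so richer experts do not remove the obstruction.

## B Proofs of the Profile and Upper Bounds

### B.1 Proof of Theorem 3.2

The idea is that $c_m$ is a polynomial in suitable gate parameters, with only $O(m/\log m)$ zeros in a bounded disc. Staying polynomially far from those zeros then costs only a factor $C^{-m}$.

**Lemma B.1.** *Given $T,C_1\ge1$, there is $C_2$ such that the following holds for all large $m$. Let $f$ be a complex polynomial of degree at most $m$. Suppose that $|z_0|\le1$, $f(z_0)\ne0$ and $\max_{|z|\le\sqrt m}|f(z)|\le C_1^m|f(z_0)|$. Then $|f(x)|\ge C_2^{-m}|f(z_0)|$ for all $x\in[-T,T]$ outside a set of length at most $2m^{-2}$.*

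*Proof.* Let $Z$ count the zeros with $|z|\le3T$. Jensen's formula centered at $z_0$ gives
$$Z\log\frac{\sqrt m-1}{4T}\le m\log C_1,$$
so $Z\le Cm/\log m$. Discard the points $x$ within $m^{-3}$ of a zero. For the remaining points,
$$\frac{|f(x)|}{|f(z_0)|}=\prod_{f(z)=0}\frac{|x-z|}{|z_0-z|}\ge2^{-m}(4Tm^3)^{-Z}\ge C_2^{-m},$$
since each zero with $|z|>3T$ contributes a factor of at least $1/2$. ∎

**Step 1 - Normalization.** The case $\tau=0$ is a null set and satisfies (3), so assume $\tau\ne0$. Write
$$\Psi(z)=\exp(bz+aS(z))=\sum_mU_m(a,b)z^m.$$
The three gates take this form as follows.

- For tanh, $S=\tanh$, $(a,b)=(\alpha,1/\tau)$ and $\psi(s)=\Psi(\tau s)$.
- For sigmoid, $S=\tanh$, $(a,b)=(\alpha/2,2/\tau)$ and $\psi(s)=e^{\alpha/2}\Psi(\tau s/2)$.
- For $\mathrm{GELU}(z)=z\Phi(z)$, with $\Phi$ the normal distribution function, $S(z)=z(\Phi(z)-\frac12)$, $(a,b)=(\alpha,1/\tau+\alpha/2)$ and $\psi(s)=\Psi(\tau s)$.

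Each change of parameters is a diffeomorphism onto its image. It thus suffices to prove (3) and (4) for $U_m(a,b)$. Since $S(0)=0$, this is a polynomial of degree at most $m$. Its coefficient of $a^jb^i$ is
$$\frac{[z^{m-i}]\,S(z)^j}{i!\,j!},\tag{6}$$
where $[z^l]$ extracts the coefficient of $z^l$.

**Step 2 - An upper bound for large complex parameters.** Let $|a|,|b|\le\sqrt m$ and $|z|=\rho(m)/2$. For tanh, $|S(z)|\le1$. For GELU, $|S(z)|\le e^{|z|^2}=(em)^{1/4}$. In both cases $|\Psi(z)|\le e^{Cm}$, and Cauchy's estimate gives
$$|U_m(a,b)|\le(C/\rho(m))^m\qquad(|a|,|b|\le\sqrt m).\tag{7}$$
For fixed $(a,b)$, this covers all but finitely many $m$ and proves (3).

**Step 3 - A lower bound at one point.** For tanh, take $j=1$ in (6), and choose $i\in\{0,1\}$ so that $l=m-i$ is odd. The partial fraction expansion of tanh gives
$$\big|[z^l]\tanh z\big|=2(2/\pi)^{l+1}\sum_{u\ge1\text{ odd}}u^{-l-1}\ge C^{-m}.$$

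For GELU,
$$S(z)=\sum_{l\ge1}\frac{(-1)^{l-1}z^{2l}}{\sqrt{2\pi}\,2^{l-1}(l-1)!\,(2l-1)},$$
and the coefficient of $z^{2l}$ has modulus at least $(Cl)^{-l}$. For $m\ge2$, choose $i\in\{0,1\}$ with $m-i=2N$. Put $D=\lceil\log(em)\rceil$ and $j=\lceil N/D\rceil$.

All terms of $[z^{2N}]S^j$ have sign $(-1)^{N-j}$, so they do not cancel. Moreover, $N$ is a sum of $j$ integers in $[1,D]$. Since $j!\le m^{m/D+1}\le C^m$, the modulus of (6) is at least
$$(CD)^{-N}/j!\ge(C\rho(m))^{-m}.$$

In either case, Cauchy's estimate yields complex $a_0,b_0$ of modulus at most one, depending on $m$, with
$$|U_m(a_0,b_0)|\ge(C\rho(m))^{-m}.\tag{8}$$

**Step 4 - Almost every parameter.** Fix an integer $T\ge1$. By (7) and (8), Lemma B.1 applies to $b\mapsto U_m(a_0,b)$. For each $b\in[-T,T]$ outside its exceptional set, the lemma applies again, with a larger $C_1$, to $a\mapsto U_m(a,b)$. By Fubini's theorem, for large $m$ the set
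$$\{(a,b)\in[-T,T]^2:\ |U_m(a,b)|<(C_T\rho(m))^{-m}\}$$
has area at most $8Tm^{-2}$. By Borel–Cantelli, almost every point belongs to only finitely many of these sets.

Each $U_m$ contains the term $b^m/m!$, so it is nonzero almost everywhere. Enlarging the constant therefore handles the finitely many remaining indices. Taking the union over $T$ proves (4). ∎

### B.2 Proof of Theorem 4.2

Let $\mathcal V$ be the set of signed measures on $\mathbb B_R$ with total variation at most $2R$. For $G,G'\in\mathcal G_L$, both $\kappa_G-\kappa_{G'}$ and $\omega_G-\omega_{G'}$ belong to $\mathcal V$ and have at most $2L$ atoms. Put
$$M_p=\max_{|\gamma|\le p}|m_\gamma(\nu)|,\qquad C_0=d(1+R).$$

**Step 1 - From moments to measures.** Suppose that $\nu\in\mathcal V$ is supported on $k_0,\dots,k_p$, with repetitions allowed. For a smooth complex-valued $f$, the Kergin interpolant [7, 13] is
$$\sum_{j=0}^p\int_{\Sigma_j}D^jf(t_0k_0+\dots+t_jk_j)[k-k_0,\dots,k-k_{j-1}]\,dt,$$
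where $\Sigma_j$ is the standard simplex, of measure $1/j!$. It is a polynomial of degree at most $p$ that agrees with $f$ at $k_0,\dots,k_p$.

The $j$-th integrand has $d^j$ terms. Each is a partial derivative of $f$ times a polynomial in $k$ whose coefficients have absolute sum at most $(1+R)^j$. Therefore
$$\Big|\int f\,d\nu\Big|\le M_p\sum_{j=0}^p\frac{C_0^j}{j!}\max_{|\gamma|=j}\sup_{\mathbb B_R}|\partial^\gamma f|.\tag{9}$$

We also need smooth test functions. Fix a real Schwartz function $K$ of integral one whose Fourier transform is supported in the unit ball. For $|\phi|\le1$, $\mathrm{Lip}(\phi)\le1$ and $\lambda>0$, let $\phi_\lambda=\phi*\lambda^dK(\lambda\,\cdot)$. Bernstein's inequality, applied to its first derivatives, gives
$$\|\phi-\phi_\lambda\|_\infty\le C/\lambda,\qquad\|\phi_\lambda\|_\infty\le C,\qquad\|\partial_{u_1}\cdots\partial_{u_j}\phi_\lambda\|_\infty\le C\lambda^{j-1}\tag{10}$$
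for all $j\ge1$ and unit vectors $u_1,\dots,u_j$.

**Lemma B.2.** *Let $\nu\in\mathcal V$ and $p\ge1$.*

*(a) We have $\|\nu\|_{\rm BL}\le C/p+C^pM_p$.*

*(b) If $\nu$ has at most $p+1$ atoms and $M_p\le u^p$ for some $0<u\le1/e$, then $\|\nu\|_{\rm BL}\le Cu/p$.*

*Proof.* For (a), take $\lambda=p/(eR)$. By (10), the Taylor polynomial of $\phi_\lambda$ of degree $p$ at zero has error at most $C\lambda^pR^{p+1}/(p+1)!\le C/\lambda$ on $\mathbb B_R$. Its coefficients have absolute sum at most $Ce^{d\lambda}\le C^p$. Integrating against $\nu$ proves (a).

For (b), take $\lambda=p/(eC_0u)$. Since $C_0\lambda\ge p$,
$$\sum_{j=0}^p\frac{(C_0\lambda)^j}{j!}\le\Big(\frac{eC_0\lambda}p\Big)^p=u^{-p}.$$
Equations (9) and (10) give $|\int\phi\,d\nu|\le C/\lambda+Cu^p$. This is at most $Cu/p$, because $u^p\le ue^{1-p}\le u/p$. ∎

**Step 2 - From the gate to moments.**

**Lemma B.3.** *Assume (A2) and (3). For every $\eta>0$ there is $C_\eta$ such that, for $\nu\in\mathcal V$, $p\ge1$ and $|\gamma|\le p$,*
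$$|c_{|\gamma|}m_\gamma(\nu)|\le C_\eta^p\|F_\nu\|+T(\eta/\rho(p))^p.\tag{11}$$
*Here $T=2R$. If $\nu$ has at most $p+1$ atoms, we may instead take $T=M_p$.*

*Proof.* In both cases, $|m_\gamma(\nu)|\le T(Re^{C_0})^{|\gamma|}$ for all $\gamma$. The first case is immediate. The second follows from (9), since derivatives of order $j$ of $k^\gamma$ are bounded by $|\gamma|^jR^{|\gamma|}$.

Choose $b\in(0,1)$ small. On $[-b,b]^d$, the terms of (2) of degree above $2p$ have absolute sum at most
$$T\sum_{m>2p}(Cb/\rho(m))^m\le T(Cb/\rho(p))^{2p}.$$

The coefficients of a polynomial of degree at most $D$, where $D\ge1$, have absolute sum at most $C^D$ times its $L^2([-1,1]^d)$ norm. This follows by expanding in Legendre polynomials. Apply it to the part of (2) of degree at most $2p$, in the variable $q/b$. By (A2),
$$b^p|c_{|\gamma|}m_\gamma(\nu)|\le C^{2p}\big(C_b\|F_\nu\|+T(Cb/\rho(p))^{2p}\big),$$
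where $C$ is independent of $b$. Dividing by $b^p$ and taking $b$ small proves (11). ∎

Now assume (4) as well. Since $c_0>0$, we have $|c_m|\ge(C\rho(p))^{-p}$ for $0\le m\le p$. Thus
$$M_p\le(C_\eta\rho(p))^p\|F_\nu\|+T(C\eta)^p.$$
Taking $\eta$ small and using Lemma B.2(a), we get
$$\|\nu\|_{\rm BL}\le C/p+(C_*\rho(p))^p\|F_\nu\|\qquad\text{for all }\nu\in\mathcal V,\tag{12}$$
with a constant $C_*\ge1$. Taking $T=M_p$ and absorbing the last term, we get
$$M_p\le(C\rho(p))^p\|F_\nu\|\qquad\text{if }\nu\text{ has at most }p+1\text{ atoms}.\tag{13}$$

**Step 3 - Separating the numerator from the denominator.** Under (A1) and (A3), we claim that
$$\|P_G-P_{G'}\|+\|Q_G-Q_{G'}\|\le C\|g_G-g_{G'}\|.\tag{14}$$
Condition on $q$, and let $t=\mathbb E[g_{G'}\mid q]\in[-R,R]$. Since
$$g_{G'}-t=\frac{A-tB+P_{G'}-tQ_{G'}}{B+Q_{G'}},$$
assumption (A3) gives $\mathrm{Var}(g_{G'}\mid q)\ge c$. Write $\Delta P=P_G-P_{G'}$ and $\Delta Q=Q_G-Q_{G'}$. By (1),
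$$\mathbb E[(g_G-g_{G'})^2\mid q]\ge c\big[(\Delta P-t\Delta Q)^2+\mathrm{Var}(g_{G'}\mid q)(\Delta Q)^2\big]\ge c\big[(\Delta P)^2+(\Delta Q)^2\big].$$
Averaging over $q$ proves (14).

**Step 4 - The regression error.**

**Lemma B.4.** *Assume (A1)–(A3). For $t\ge1$,*
$$\mathbb P_{G_*}\big(\|g_{\widehat G_n}-g_{G_*}\|>tD^{d/2}n^{-1/2}\big)\le C/t$$
*holds with $D=\log n$. If the gate has a profile, it also holds with $D=L^2$.*

*Proof.* Fix $\delta\ge n^{-1/2}$. Consider the functions $F_\nu$ for which $\nu\in\mathcal V$ has at most $2L$ atoms and $\|F_\nu\|\le C\delta$. They extend holomorphically to a fixed complex neighborhood of $[-R,R]^d$, where they satisfy
$$|F_\nu|\le e^{CD}\delta.$$
For $D=\log n$, this follows from $|F_\nu|\le C$. For $D=L^2$, apply (9) to $f(k)=\psi(k^\top q)$ with $p=2L-1$. Its derivatives of order $j$ are bounded by $C^{j+1}j!$, so (13) gives $|F_\nu|\le C^pM_p\le(Cp)^p\delta$.

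The Chebyshev expansion of a bounded holomorphic function on this neighborhood converges geometrically on the cube. Hence there is an integer $j_0\le CD$ such that, for each $j\ge j_0$, some polynomial of degree at most $j$ is uniformly within $\delta e^{-c(j-j_0)}$ of $F_\nu$. Telescoping writes $F_\nu=\sum_{j\ge j_0}f_j$, with $\deg f_j\le j$ and $\|f_j\|\le C\delta e^{-c(j-j_0)}$.

Let $\xi_i$ be independent standard Gaussians. Expanding in an orthonormal basis and applying Cauchy–Schwarz gives
$$\mathbb E\sup_{\deg f\le j,\ \|f\|\le1}\Big|\sum_i\xi_if(q_i)\Big|\le\sqrt{n(j+1)^d}.$$
Summing over $j$ bounds $\mathbb E\sup_\nu|\sum_i\xi_iF_\nu(q_i)|$ by $CD^{d/2}\delta\sqrt n$.

Put $\Delta_G=g_G-g_{G_*}$. By (1),
$$|\Delta_G-\Delta_{G'}|^2\le C\big(|P_G-P_{G'}|^2+|Q_G-Q_{G'}|^2\big).$$
The Sudakov–Fernique inequality says that a centered Gaussian process with smaller increment variances has a smaller expected supremum. Apply it conditionally on the inputs, comparing with independent Gaussian processes built from $P_G-P_{G_*}$ and $Q_G-Q_{G_*}$. Since $\Delta_{G_*}=0$, taking absolute values costs at most a factor of two. Together with (14), this gives
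$$\mathbb E\sup_{\|\Delta_G\|\le\delta}\Big|\sum_i\xi_i\Delta_G(X_i)\Big|\le CD^{d/2}\delta\sqrt n.$$

Define $\delta_0=D^{d/2}n^{-1/2}$ and
$$Z(\delta)=\sup_{\|\Delta_G\|\le\delta}\Big(\Big|\frac2n\sum_i\varepsilon_i\Delta_G(X_i)\Big|+\Big|\frac1n\sum_i\Delta_G(X_i)^2-\|\Delta_G\|^2\Big|\Big).$$
Since $|\Delta_G|\le2R$, symmetrization, contraction and the domination of Rademacher averages by Gaussian ones [11] give $\mathbb EZ(\delta)\le C\delta_0\delta$.

The least squares property implies $\|\Delta_{\widehat G_n}\|^2\le Z(\delta)$ whenever $\|\Delta_{\widehat G_n}\|\le\delta$. By Markov's inequality,
$$\mathbb P(\|\Delta_{\widehat G_n}\|>t\delta_0)\le\sum_{j\ge0}\mathbb P\big(Z(2^{j+1}t\delta_0)>4^jt^2\delta_0^2\big)\le C/t.\qquad∎$$

**Step 5 - Combining the bounds.** Put $p=2\ell-1$ and $\theta=\rho(\ell)n^{-1/(2p)}$. Then $\theta\le1/e$ and $r_\rho(n,L)=\theta/\ell$.

Use Lemma B.4 with $D=L^2$ if $L<L_n$, and with $D=\log n\le C\ell^2$ otherwise. By (14), with probability at least $1-C/t$, both $\nu=\kappa_{\widehat G_n}-\kappa_{G_*}$ and $\nu=\omega_{\widehat G_n}-\omega_{G_*}$ satisfy
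$$\|F_\nu\|\le Ct\ell^dn^{-1/2}=Ct\ell^d(\theta/\rho(\ell))^p.$$

Choose $\eta\in(0,\frac12]$ with $C_*^\eta\le e^{1/2}$, and apply (12) at degree $\lceil\eta p\rceil\le\ell$. This gives
$$\|\nu\|_{\rm BL}\le C/\ell+Ct\ell^de^{-p/2}\le Ct/\ell.\tag{15}$$
If $L\ge L_n$, then $\theta\ge c$ by (5), so (15) is at most $Ct\theta/\ell$.

If $L<L_n$, then $\nu$ has at most $p+1$ atoms. Since $\rho(p)\le2\rho(\ell)$ and $\ell^d\le C^p$, equation (13) gives $M_p\le(C't\theta)^p$. When $C't\theta\le1/e$, Lemma B.2(b) yields $\|\nu\|_{\rm BL}\le Ct\theta/\ell$. Otherwise, (15) is at most $Ct^2\theta/\ell$.

In every case, $\mathcal L(\widehat G_n,G_*)\le Ct^2r_\rho(n,L)$ with probability at least $1-C/t$. This proves the theorem. ∎

### B.3 Proof of Theorem 4.3

We show that unusually small coefficients are rare, and then avoid the corresponding moments.

**Step 1 - Few coefficients are small.** We claim that there is a set $\mathcal E$ of positive integers such that
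$$\sum_{m\in\mathcal E}\frac1m<\infty,\qquad|c_m|\ge C^{-m-1}\quad(m\notin\mathcal E).\tag{16}$$
As in Appendix B.1, it suffices to consider the coefficients $U_m$ of $e^{H(z)}$, where $H(z)=bz+a\tanh z$ and $a\ne0$. We interpolate their leading term by an entire function, as in Wigert's classical theorem on isolated singularities.

The even and odd parts of $e^H$ are $\cosh H$ and $\sinh H$. Let $f$ be either one. Its only singularities in $|z|\le4$ are $\pm z_0$, where $z_0=i\pi/2$. For $m$ of the same parity as $f$, the residue theorem and the substitution $z=z_0e^y$ give
$$U_m=-2z_0^{-m}E(m)+O(4^{-m}),\qquad E(\zeta)=\operatorname{Res}_{y=0}\big(f(z_0e^y)e^{-\zeta y}\big).$$

Because $H$ has a pole at $z_0$, the function $f(z_0e^y)$ is unbounded near zero. Its principal part is therefore nonzero. Up to signs and factorials, the coefficients of this principal part are the Taylor coefficients of $E$, so $E\not\equiv0$.

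The pole is simple, so $|f(z_0e^y)|\le e^{C/|y|}$ for small $y$. Integrating over $|y|=c(1+|\zeta|)^{-1/2}$ gives $|E(\zeta)|\le e^{C\sqrt{1+|\zeta|}}$. By Jensen's formula, $E$ has $O(\sqrt r)$ zeros in $|\zeta|\le r$. Hadamard's theorem gives $E(\zeta)=E_0\zeta^l\prod_j(1-\zeta/\zeta_j)$ with $E_0\ne0$.

Suppose that $m\ge1$ is at distance at least one from all the zeros. Factors with $|\zeta_j|\le2m$ have modulus at least $1/(2m)$. The others have modulus at least $e^{-2m/|\zeta_j|}$, and $\sum_{|\zeta_j|>2m}|\zeta_j|^{-1}\le C/\sqrt m$. Thus
$$|E(m)|\ge e^{-C\sqrt m\log(2m)}.$$
Since $2/\pi>1/2$, we get $|U_m|\ge2^{-m}$ for all sufficiently large such $m$. Only $O(\sqrt r)$ integers up to $r$ were excluded, which proves (16).

**Step 2 - Approximation with missing degrees.** Let $|\phi|\le1$, $\mathrm{Lip}(\phi)\le1$ and $N\ge1$. We construct a polynomial of degree at most $3N$, with no terms of degree in $\mathcal E$, that is within $C/N$ of $\phi$ on $\mathbb B_R$. The construction is a radial version of the monomial replacement used in Müntz–Jackson theorems [4].

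For $m\in\mathcal E\cap[N]$, let $I=\{j\in[N]:m+2j\notin\mathcal E\}$. Müntz's distance formula [2, Chapter 11] says that the $L^2[0,1]$ distance from $y^{m-1/2}$ to the span of $\{y^{m+2j-1/2}:j\in I\}$ is
$$\frac1{\sqrt{2m}}\prod_{j\in I}\frac j{m+j}.$$
Integrate the optimal residual from $0$ to $x$, apply Cauchy–Schwarz, and divide by $\sqrt x$. We obtain coefficients $a_{m,j}$ with
$$\sup_{0\le x\le1}\Big|x^m-\sum_{j\in I}a_{m,j}x^{m+2j}\Big|\le\frac{m+1/2}{\sqrt{2m}}\prod_{j\in I}\frac j{m+j}\le C_1^m\frac{m!}{N^m},\tag{17}$$
where $C_1\ge e$ is a constant.

To check the last inequality, note that the product over all $j\in[N]$ is at most $m!/N^m$. Omitting factors with $j\le m$ increases it by a factor of at most $\binom{2m}m\le4^m$. For $j>m$ we have $m+2j\le3j$, so the remaining omissions cost at most $\exp(3m\sum_{l\in\mathcal E}1/l)$.

Take $\lambda=N/(2C_1R)$, and expand $\phi_\lambda=\sum_mH_m$ into homogeneous Taylor terms. By (10),
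$$|H_m(k)|\le\frac C\lambda\frac{(\lambda\|k\|_2)^m}{m!}\qquad(m\ge1).$$
Drop the terms with $m>N$. For $m\in\mathcal E\cap[N]$, replace $H_m(k)$ by
$$H_m(k)\sum_{j\in I}a_{m,j}(\|k\|_2/R)^{2j}.$$
The resulting polynomial has only permitted degrees. By (17) and $m!\ge(m/e)^m$, each dropped or replaced term causes an error of at most $C2^{-m}/\lambda$ on $\mathbb B_R$. The total error, including $\phi-\phi_\lambda$, is at most $C/N$.

**Step 3 - The estimation rate.** This polynomial is bounded on $\mathbb B_R$ by a constant. The coefficient bound in the proof of Lemma B.3, applied on an inscribed cube, shows that its coefficients have absolute sum at most $C^N$.

Apply (11) with $\rho\equiv1$, $p=3N$ and sufficiently small $\eta$. Only degrees outside $\mathcal E$ are needed, so (16) gives
$$\|\nu\|_{\rm BL}\le C/N+C^N\|F_\nu\|\qquad(\nu\in\mathcal V).$$
Choose $N=\lceil c\log n\rceil$ so that the factor multiplying $\|F_\nu\|$ is $O(n^{1/4})$. By (14) and Lemma B.4, with probability at least $1-C/t$,
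$$\mathcal L(\widehat G_n,G_*)\le\frac C{\log n}+Ct(\log n)^{d/2}n^{-1/4}\le\frac{Ct}{\log n}.$$
This proves the theorem. ∎
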